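\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newlist{parts}{enumerate}{1}
\setlist[parts]{label=\textit{(\alph*)}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\rms}{\mathrm{s}}
\newcommand{\rmb}{\mathrm{b}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rmp}{\mathrm{p}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
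\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\smax}{smax}

\title{Soft-Maximum Barrier Functions for Memoryless Safety\\ with Multiple Backup Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper presents two controls that use several backup controls to keep a control-affine system in a bounded safe set, with inputs in a convex polytope. Both make the union of the finite-horizon backup invariant sets forward invariant. Both accept any locally Lipschitz desired control, and neither requires the backup controls to be compatible with one another. The first control has no memory. On the union, it is explicit and locally Lipschitz except where the boundaries of two of the sets meet, and there its values come from a nonconstructive selection. From every initial condition in the union, Carath\'eodory solutions exist and are safe. From almost every initial condition in the interiors of the sets, the state never reaches a discontinuity of the control. The second control has memory, and its signal is Lipschitz in time for every initial condition in the union. A planar linear example shows that neither exceptional set in the first result can be removed.
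\end{abstract}

\section{Introduction}

An autonomous system with bounded actuators can be inside its safe set and already be unable to stay there. Safety filters based on barrier functions (BFs) \cite{ames} therefore need a subset of the safe set that admissible inputs can make forward invariant. Backup methods \cite{gurriet} obtain such a subset by prediction. A state belongs to it if a known backup control steers that state safely to a small invariant set within a fixed time.

For one backup control, continuous filters are available. Rabiee and Hoagg \cite[Theorem~1]{rh} combine a soft-minimum BF, a quadratic program, and a homotopy to the backup control. Conditions for feasibility of the soft-minimum constraint are given in \cite{alan}, and the continuum of constraints along the prediction is treated in \cite{cohen}. The desired and backup controls can also be blended without numerical optimization \cite{singletary,vanwijk}.

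Several backup controls certify a larger set, namely, the union of their invariant sets. The control of \cite[Theorem~2]{rh} makes this union forward invariant, provided that the BFs are tightened by a margin proportional to the sample time of the prediction. That control stores the index of a backup control, and it can jump on the boundary of the tightened union. The theorem does not limit the set of trajectories that reach this boundary. Other methods that select or switch among safe controls are in \cite{kim,jiang}. To our knowledge, the strongest continuity result for this problem is that of Ong et al.\ \cite{ong}. Their filter is continuous and has no memory, but it requires compatibility: at each state, one input must strictly satisfy the BF inequalities of all active sets. This condition can fail, for instance, if two backup controls pass an obstacle on opposite sides. Obstructions of this type are classical \cite{sontag}.

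Density functions \cite{rantzer} offer another way to combine controls. Rantzer and Ceragioli \cite{ceragioli} observed that, if controls are averaged with their densities as weights, then the divergence inequalities add. Densities are applied to safety in \cite{prajna,zheng} and to unions of regions of attraction in \cite{ncdf}. The averaging rule used below is that of \cite{ceragioli}. However, we are given only invariant sets, and we assume no density certificate or stability property for the backup controls or the desired control.

This paper makes three contributions. First, we construct BFs that satisfy an exact barrier inequality along each backup trajectory. One construction needs no margin. The other uses finitely many samples, and it needs a margin and transversal entry into the backup set. Second, we show that weighting the backup controls by these BFs keeps almost every trajectory that starts where a BF is positive in that region for all time, without compatibility. This yields our main result, Theorem~\ref{thm:main}. Like \cite[Theorem~2]{rh}, it gives admissibility and safety from every initial condition in the union. In addition, it removes the memory and the margin, and it shows that the discontinuities are almost never reached. Third, we show that the remaining exceptional sets are unavoidable, and that a simple memory makes the control signal Lipschitz for every initial condition in the union. Throughout, the safe set is bounded and the desired control is locally Lipschitz.

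\section{Notation}

We write $\|\cdot\|$ for the two norm and $[a]_+\triangleq\max\{a,0\}$. The symbols $\intr$, $\bd$, $\cl$, and $\vol$ stand for interior, boundary, closure, and Lebesgue measure. A set of measure zero is \emph{null}. If $\eta$ is locally Lipschitz, then its derivative $\eta'$ and its Lie derivative $L_\psi\eta\triangleq\eta'\psi$ exist almost everywhere (a.e.). A \emph{solution} of a differential equation is a Carath\'eodory solution, that is, a locally absolutely continuous function that satisfies the equation for almost all $t$.

For $\rho\ge1$ and $z_1,\ldots,z_\nu\ge0$, define the \emph{soft maximum}
\[
\smax_\rho(z_1,\ldots,z_\nu)\triangleq\Big(\sum_{j=1}^\nu z_j^\rho\Big)^{1/\rho}.
\]
Up to an additive constant, its logarithm is the soft maximum of \cite{rh} applied to $\log z_1,\ldots,\log z_\nu$. It satisfies
\begin{equation}\label{eq:smax}
\max_j z_j\le\smax_\rho(z_1,\ldots,z_\nu)\le\nu\max_j z_j.
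\end{equation}

\section{Problem Formulation}

The system is
\begin{equation}\label{eq:dyn}
\dot x=f(x)+g(x)u,\qquad x(0)=x_0,
\end{equation}
with continuously differentiable $f\colon\R^n\to\R^n$ and $g\colon\R^n\to\R^{n\times m}$. The admissible inputs form a nonempty compact convex set $\cU\subset\R^m$, for example, a polytope. The \emph{safe set} is $\cS_\rms\triangleq\{x: h_\rms(x)\ge0\}$, where $h_\rms$ is continuously differentiable. We assume that $\cS_\rms$ is bounded.

The \emph{desired control} $u_\rmd\colon\R^n\to\R^m$ is locally Lipschitz, and it need not be safe or admissible. Let $u_\rmp(x)$ be the point of $\cU$ nearest to $u_\rmd(x)$. Projection onto $\cU$ is nonexpansive, so $u_\rmp$ is locally Lipschitz.

We seek a control, as regular as possible, with the following properties for all $x_0$ in a specified subset of $\cS_\rms$:
\begin{enumerate}[label=(O\arabic*),leftmargin=1.5cm]
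\item The state remains in $\cS_\rms$.
\item The input remains in $\cU$.
\item The input equals $u_\rmp(x)$ away from the boundary of that subset.
\end{enumerate}

\section{Barrier Functions Using the Trajectories Under the Backup Controls}

For $j\in\{1,\ldots,\nu\}$, let the \emph{backup control} $u_{\rmb_j}\colon\R^n\to\cU$ and the function $h_{\rmb_j}\colon\R^n\to\R$ be continuously differentiable. Define $\cS_{\rmb_j}\triangleq\{x:h_{\rmb_j}(x)\ge0\}$ and $\tilde f_j\triangleq f+gu_{\rmb_j}$. As in \cite{rh}, the flow $\phi_j(x,\tau)$ of $\tilde f_j$ is taken to exist for all $\tau\ge0$, and the following assumption is in force.

\begin{assumption}\label{as:backup}
For each $j$, the set $\cS_{\rmb_j}$ is nonempty, is contained in $\cS_\rms$, and is forward invariant under $\phi_j$.
\end{assumption}

Fix $T>0$, and define
\begin{gather*}
h_{*_j}(x)\triangleq\min\Big\{h_{\rmb_j}(\phi_j(x,T)),\ \min_{\tau\in[0,T]}h_\rms(\phi_j(x,\tau))\Big\},\\
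\cS_{*_j}\triangleq\{x:h_{*_j}(x)\ge0\},\qquad \cS_*\triangleq\cS_{*_1}\cup\cdots\cup\cS_{*_\nu}.
\end{gather*}
By \cite[Propositions~2 and~3]{rh}, $\cS_{\rmb_j}\subseteq\cS_{*_j}\subseteq\cS_\rms$, and $\cS_{*_j}$ is forward invariant under $\phi_j$. Each $\cS_{*_j}$ is compact because $h_{*_j}$ is continuous. Let $\cK$ be a closed ball that contains all points within distance $1+\operatorname{diam}\cS_\rms$ of $\cS_\rms$, and let $L$ be a common Lipschitz constant of $\tilde f_1,\ldots,\tilde f_\nu$ on $\cK$.

\begin{definition}
A Lipschitz function $h_j\colon\R^n\to[0,\infty)$ is a \emph{backup BF} for $u_{\rmb_j}$ if the following hold:
\begin{enumerate}[label=(B\arabic*),leftmargin=1.5cm]
\item $\cD_j\triangleq\{x:h_j(x)>0\}\subseteq\cS_{*_j}$.
\item There exists $\alpha\ge0$ such that $h_j(\phi_j(x,t))\ge e^{-\alpha t}h_j(x)$ for all $x\in\R^n$ and $t\ge0$.
\end{enumerate}
\end{definition}

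The sampled BFs of \cite{rh} need not satisfy (B2), because their sample points slide along the backup trajectory as the state moves. We give two constructions that do satisfy it.

For the first, let $r_\rms,r_j\colon\R^n\to[0,\infty)$ be Lipschitz functions that vanish outside $\cS_\rms$ and $\cS_{\rmb_j}$, respectively. Suppose that there exists $\alpha_\rmb\ge0$ such that, for all $x$ and $t\ge0$,
\begin{equation}\label{eq:r}
r_j(x)\le r_\rms(x),\qquad r_j(\phi_j(x,t))\ge e^{-\alpha_\rmb t}r_j(x).
\end{equation}
If $h_{\rmb_j}\le h_\rms$ and $L_{\tilde f_j}h_{\rmb_j}\ge-\alpha_\rmb h_{\rmb_j}$ on $\cS_{\rmb_j}$, then $r_\rms=[h_\rms]_+$ and $r_j=[h_{\rmb_j}]_+$ qualify. The next result shows that
\begin{equation}\label{eq:dist}
r_\rms(x)=\dist(x,\R^n\setminus\cS_\rms),\qquad r_j(x)=\dist(x,\R^n\setminus\cS_{\rmb_j})
\end{equation}
always qualify. Thus, \eqref{eq:r} is not an additional assumption.

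\begin{proposition}\label{prop:dist}
The functions \eqref{eq:dist} satisfy \eqref{eq:r} with $\alpha_\rmb=L$.
\end{proposition}

\begin{proof}
The first inequality holds because $\cS_{\rmb_j}\subseteq\cS_\rms$. For the second, let $r\triangleq r_j(x)>0$, and let $\|z-\phi_j(x,t)\|<e^{-Lt}r$. Let $y$ solve $\dot y=-\tilde f_j(y)$ with $y(0)=z$. For $\tau\in[0,t]$, Gr\"onwall's inequality gives $\|y(\tau)-\phi_j(x,t-\tau)\|<r$ as long as $y$ is in $\cK$. Since $r\le\operatorname{diam}\cS_\rms$, it follows that $y$ exists and satisfies this bound on all of $[0,t]$. Thus, $\|y(t)-x\|<r$, so $y(t)\in\cS_{\rmb_j}$. Assumption~\ref{as:backup} implies $z=\phi_j(y(t),t)\in\cS_{\rmb_j}$. Hence, $r_j(\phi_j(x,t))\ge e^{-Lt}r$.
\end{proof}

Define the continuous function
\[
m_j(x)\triangleq\min\Big\{r_j(\phi_j(x,T)),\ \min_{\tau\in[0,T]}r_\rms(\phi_j(x,\tau))\Big\}.
\]
If $m_j(x)=0$, then let $h_j(x)\triangleq0$. Otherwise, let
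\begin{equation}\label{eq:hint}
h_j(x)\triangleq\frac1{W_j(x)},\qquad
W_j(x)\triangleq\frac1{r_j(\phi_j(x,T))^2}+\int_0^T\frac{\rmd\tau}{r_\rms(\phi_j(x,\tau))^2}.
\end{equation}
This is a soft minimum that is positive wherever the minimum $m_j$ is positive. Evaluating it adds one scalar state to the differential equation for $\phi_j$.

\begin{proposition}\label{prop:int}
Let $h_j$ be given by \eqref{eq:hint}, where \eqref{eq:r} holds. Then, the following hold:
\begin{parts}
\item $h_j$ is a backup BF.
\item If $r_\rms$ and $r_j$ are given by \eqref{eq:dist}, then $\cD_j=\intr\cS_{*_j}$.
\item If, in addition, zero is a regular value of $h_\rms$ and $h_{\rmb_j}$, then $\cS_{*_j}\setminus\cD_j$ is null.
\end{parts}
\end{proposition}

\begin{proof}
To prove (a), note that $\cD_j=\{x:m_j(x)>0\}$, which gives (B1). Let $R\triangleq\max r_\rms$, and let $l_0$ be a Lipschitz constant of $r_\rms\circ\phi_j$ and $r_j\circ\phi_j$ on $\cK\times[0,T]$. Let $x\in\cD_j$. If the terminal term attains $m_j(x)$, then $W_j\ge m_j^{-2}\ge1/(Rm_j)$. Otherwise, $m_j(x)$ is attained at some $\tau_0$, and $[0,T]$ contains an interval of length $T/2$ with endpoint $\tau_0$. In this case,
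\[
W_j\ge\int_0^{T/2}\frac{\rmd\tau}{(m_j+l_0\tau)^2}=\frac1{m_j(l_0+2m_j/T)}.
\]
Thus, $h_j\le c_0m_j$, where $c_0\triangleq\max\{R,\,l_0+2R/T\}$. On $\cD_j$, the function $W_j$ is locally Lipschitz, and $\|W_j'\|\le2l_0W_j/m_j$ a.e. Hence, $\|h_j'\|\le2l_0h_j/m_j\le2l_0c_0$ a.e.\ on $\cD_j$. The bound $h_j\le c_0m_j$ also shows that $h_j$ is continuous on $\R^n$. Since $h_j$ vanishes off $\cD_j$, it is Lipschitz on $\R^n$.

Next, let $x\in\cD_j$ and $y(\tau)\triangleq\phi_j(x,\tau)$. By \eqref{eq:r}, for all $\tau\ge0$,
\[
r_\rms(y(T+\tau))\ge r_j(y(T+\tau))\ge e^{-\alpha_\rmb\tau}r_j(y(T))>0.
\]
Therefore, $y(t)\in\cD_j$ for all $t\ge0$, and
\[
W_j(y(t))\le\int_0^T\frac{\rmd\tau}{r_\rms(y(\tau))^2}+\frac{(1+t)e^{2\alpha_\rmb t}}{r_j(y(T))^2}\le e^{(2\alpha_\rmb+1)t}W_j(x).
\]
This gives (B2) with $\alpha=2\alpha_\rmb+1$.

To prove (b), note that $\cD_j$ is an open subset of $\cS_{*_j}$. Conversely, let $x\in\intr\cS_{*_j}$. Each $\phi_j(\cdot,\tau)$ is a local diffeomorphism. Thus, $\phi_j(x,T)\in\intr\cS_{\rmb_j}$ and $\phi_j(x,\tau)\in\intr\cS_\rms$ for all $\tau\in[0,T]$. Hence, $m_j(x)>0$.

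To prove (c), let $x\in\cS_{*_j}\setminus\cD_j$. Then, $h_{\rmb_j}(\phi_j(x,T))=0$, or $h_\rms(\phi_j(x,\tau))=0$ for some $\tau\in[0,T]$. The first case and the cases $\tau\in\{0,T\}$ confine $x$ to three $C^1$ hypersurfaces, which are null. If $\tau\in(0,T)$, then $\tau$ minimizes $h_\rms(\phi_j(x,\cdot))$. Thus, $\tilde f_j$ is tangent to $H\triangleq\{y:h_\rms(y)=0\}$ at $\phi_j(x,\tau)$. It follows that $x$ is a critical value of the $C^1$ map $(y,\tau)\mapsto\phi_j(y,-\tau)$, which is defined on an open subset of the $n$-dimensional manifold $H\times(0,T)$. By Sard's theorem, these values form a null set.
\end{proof}

The second construction uses $N+1$ samples with spacing $T_\rms\triangleq T/N$. We count the sample times backward from the arrival in $\cS_{\rmb_j}$, so that the sample points stay fixed while the state follows the backup trajectory. Define
\[
\theta_j(x)\triangleq\min\big\{T,\ \inf\{\tau\ge0:\phi_j(x,\tau)\in\cS_{\rmb_j}\}\big\},\qquad \tau_i\triangleq\theta_j(x)-iT_\rms.
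\]
Let $l_j\triangleq\max_{x\in\cS_\rms}|L_{\tilde f_j}h_\rms(x)|$, let $\epsilon\ge\frac12T_\rms l_j$, and define
\begin{equation}\label{eq:hsamp}
h_j(x)\triangleq\Big[\min\Big\{T-\theta_j(x),\ \min_{0\le i\le N}\big(h_\rms(\phi_j(x,[\tau_i]_+))+l_j[-\tau_i]_+-\epsilon\big)\Big\}\Big]_+.
\end{equation}

\begin{proposition}\label{prop:samp}
Assume that $L_{\tilde f_j}h_{\rmb_j}>0$ wherever $h_{\rmb_j}=0$, and that $h_\rms>\epsilon$ on $\cS_{\rmb_j}$. Then, \eqref{eq:hsamp} is a backup BF, and $\{x:h_{*_j}(x)>\epsilon\}\subseteq\cD_j$.
\end{proposition}

\begin{proof}
The function $h_{\rmb_j}(\phi_j(x,\cdot))$ has positive derivative at each of its zeros, so it has at most one zero. By the implicit function theorem, $\theta_j$ is locally either a constant or a $C^1$ function truncated to $[0,T]$. Thus, $h_j$ is locally Lipschitz.

Let $h_j(x)>0$. Then, $\theta_j(x)<T$, and each $\tau\in[0,\theta_j(x)]$ is within $T_\rms/2$ of some $\tau_i$. For this $i$,
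\[
h_\rms(\phi_j(x,[\tau_i]_+))>l_j\big(\tfrac12T_\rms-[-\tau_i]_+\big)\ge l_j\big|\tau-[\tau_i]_+\big|.
\]
While the backup trajectory is in $\cS_\rms$, the value of $h_\rms$ changes at a rate of at most $l_j$. Hence, $h_\rms(\phi_j(x,\tau))>0$. After time $\theta_j(x)$, the trajectory is in $\cS_{\rmb_j}$. This gives (B1). In particular, $h_j$ has compact support, so it is Lipschitz.

For $t\in[0,\theta_j(x)]$, we have $\theta_j(\phi_j(x,t))=\theta_j(x)-t$. The $i$th term of \eqref{eq:hsamp}, evaluated at $\phi_j(x,t)$, is therefore
\[
h_\rms(\phi_j(x,\max\{t,\tau_i\}))+l_j[t-\tau_i]_+-\epsilon,
\]
which is nondecreasing in $t$. Thus, $h_j$ does not decrease before the trajectory reaches $\cS_{\rmb_j}$. On $\cS_{\rmb_j}$, the function $h_j=\min\{T,h_\rms-\epsilon\}$ has a positive lower bound $c_1$ and changes at a rate of at most $l_j$. This gives (B2) with $\alpha=l_j/c_1$.

Finally, if $h_{*_j}(x)>\epsilon$, then $\theta_j(x)<T$, and every term in \eqref{eq:hsamp} is positive.
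\end{proof}

\section{Safety-Critical Control Using a Soft-Maximum Barrier Function Without Memory}

This section merges the backup controls and the desired control into one state feedback. Let $h_1,\ldots,h_\nu$ be backup BFs, and let $\alpha$ be the largest of their constants in (B2). Let $\rho\ge1$ and $\kappa>0$, and define
\[
h\triangleq\smax_\rho(h_1,\ldots,h_\nu),\qquad \sigma\triangleq\min\{1,h/\kappa\},\qquad \cD\triangleq\{x:h(x)>0\}=\cD_1\cup\cdots\cup\cD_\nu.
\]
Let $\iota(x)$ be the smallest index $j$ that minimizes $\dist(x,\cS_{*_j})$. For $x\in\cS_*$, this is the smallest $j$ such that $h_{*_j}(x)\ge0$. Define
\begin{equation}\label{eq:k}
k(x)\triangleq
\begin{cases}
\displaystyle[1-\sigma(x)]\sum_{j=1}^\nu\frac{h_j(x)^\rho}{h(x)^\rho}\,u_{\rmb_j}(x)+\sigma(x)u_\rmp(x),&\text{if }x\in\cD,\\[2mm]
u_{\rmb_{\iota(x)}}(x),&\text{otherwise},
\end{cases}
\end{equation}
and let $F\triangleq f+gk$. Since $\cU$ is convex, $k$ takes values in $\cU$. On $\cD$, it is locally Lipschitz. For $\rho=1$, the sum in \eqref{eq:k} has the form of the augmented backup control in \cite{rh}. Finally, define the compact \emph{corner set}
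\[
\cC\triangleq\bigcup_{i\ne j}\big(\cS_{*_i}\cap\cS_{*_j}\big)\setminus\cD.
\]

The control $k$ need not satisfy a BF inequality for $h$, and $h$ can reach zero in finite time. We show that a decrease of $h$ forces the flow to expand volume, so that few trajectories can do this. The first step is a Lipschitz version of the Liouville inequality used in \cite{rantzer}.

\begin{lemma}\label{lem:liou}
Let $\mathcal O\subseteq\R^n$ be open, and let $\psi\colon\mathcal O\to\R^n$ and $\mu\colon\mathcal O\to(0,\infty)$ be locally Lipschitz. Assume that $\dv(\mu\psi)\ge-\lambda\mu$ a.e., where $\lambda\ge0$. Let $\Phi$ be the flow of $\psi$, and let $E$ be a compact set whose trajectories remain in $\mathcal O$ on $[0,t]$. Then,
\[
\int_E\mu\le e^{\lambda t}\int_{\Phi_t(E)}\mu.
\]
\end{lemma}

\begin{proof}
The trajectories from $E$ on $[0,t]$ fill a compact set. Let $K\subset\mathcal O$ be a compact neighborhood of it, and let the subscript $\eta$ denote mollification at scale $\eta$. If $a$ is Lipschitz and $b$ is bounded near $K$, then $(ab)_\eta-a_\eta b_\eta\to0$ uniformly on $K$ as $\eta\to0$. We apply this to each product in $\dv(\mu\psi)=\mu'\psi+\mu\dv\psi$. Since $\mu$ has a positive lower bound near $K$, we obtain
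\[
\dv(\mu_\eta\psi_\eta)\ge-\lambda_\eta\mu_\eta\quad\text{on }K,\qquad\text{where }\lambda_\eta\to\lambda.
\]
The flow $\Phi^\eta$ of $\psi_\eta$ converges to $\Phi$ uniformly on $E\times[0,t]$, so it remains in $K$ for small $\eta$. Liouville's formula for smooth vector fields gives
\[
\frac{\rmd}{\rmd\tau}\int_{\Phi^\eta_\tau(E)}\mu_\eta=\int_{\Phi^\eta_\tau(E)}\dv(\mu_\eta\psi_\eta)\ge-\lambda_\eta\int_{\Phi^\eta_\tau(E)}\mu_\eta.
\]
Thus, $\int_E\mu_\eta\le e^{\lambda_\eta t}\int_{\Phi^\eta_t(E)}\mu_\eta$. Each neighborhood of the compact set $\Phi_t(E)$ contains $\Phi^\eta_t(E)$ for small $\eta$. Letting $\eta\to0$ and then shrinking the neighborhood proves the result.
\end{proof}

Let $l_h$ be a common Lipschitz constant of $h,h_1,\ldots,h_\nu$. Let $M>0$ satisfy $M\ge l_h\|f(x)+g(x)v\|$ for all $x\in\cS_\rms$ and $v\in\cU$. Under admissible inputs, these functions change at a rate of at most $M$ while the state is in $\cS_\rms$. For $0<\delta<a$ and $t_1>0$, let $\cZ(a,\delta,t_1)$ be the set of $x_0$ such that $h(x_0)\ge a$ and the solution of $\dot x=F(x)$ reaches $\{x:h(x)=\delta\}$ by time $t_1$.

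\begin{proposition}\label{prop:escape}
There exists $\lambda\ge0$ such that, for all $0<\delta<a$ and $t_1>0$,
\begin{equation}\label{eq:escape}
\vol\cZ(a,\delta,t_1)\le e^{\lambda t_1}\Big(1+\frac{Mt_1}\delta\Big)\Big(\frac{2\delta}a\Big)^{\rho}\vol\{x:0<h(x)\le2\delta\}.
\end{equation}
In particular, for fixed $a$ and $t_1$, $\vol\cZ(a,\delta,t_1)=o(\delta^{\rho-1})$ as $\delta\to0$.
\end{proposition}

\begin{proof}
Let $\mu\triangleq h^\rho=\sum_jh_j^\rho$ and $f_\rmp\triangleq f+gu_\rmp$. By \eqref{eq:k}, on $\cD$,
\[
\mu F=G_1+\sigma G_2,\qquad G_1\triangleq\sum_jh_j^\rho\tilde f_j,\qquad G_2\triangleq\sum_jh_j^\rho(f_\rmp-\tilde f_j).
\]
Let $c$ bound $\|\tilde f_j\|$, $\|f_\rmp\|$, $|\dv\tilde f_j|$, and $|\dv f_\rmp|$ a.e.\ on $\cS_\rms$. By (B2), $L_{\tilde f_j}h_j\ge-\alpha h_j$ wherever $h_j$ is differentiable. Thus, a.e.\ on $\cD$,
\begin{equation}\label{eq:G1}
\dv G_1=\sum_j\big(\rho h_j^{\rho-1}L_{\tilde f_j}h_j+h_j^\rho\dv\tilde f_j\big)\ge-(\rho\alpha+c)\mu.
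\end{equation}
Also, $\|G_2\|\le2c\mu$ and $|\dv G_2|\le2c\rho\nu l_hh^{\rho-1}+2c\mu$. Since $\sigma\le1$, $\sigma\le h/\kappa$, and $\|\sigma'\|\le l_h/\kappa$, it follows that
\[
|\dv(\sigma G_2)|\le\big(2c+2cl_h(1+\rho\nu)/\kappa\big)\mu.
\]
Hence, $\dv(\mu F)\ge-\lambda\mu$ a.e.\ on $\cD$, where $\lambda\triangleq\rho\alpha+3c+2cl_h(1+\rho\nu)/\kappa$.

For each integer $i$ with $0\le i\le Mt_1/\delta$, let $s_i\triangleq i\delta/M$. Let $E_i$ be the set of $x_0$ such that
\[
h(x_0)\ge a,\qquad h(x(t))\ge\delta\ \text{ for all }t\in[0,s_i],\qquad h(x(s_i))\le2\delta.
\]
Since $\{x:h(x)\ge\delta\}$ is a compact subset of $\cD$, continuous dependence on $x_0$ implies that $E_i$ is compact. Lemma~\ref{lem:liou} gives
\begin{equation}\label{eq:Ei}
a^\rho\vol E_i\le e^{\lambda t_1}(2\delta)^\rho\vol\{x:0<h(x)\le2\delta\}.
\end{equation}
Let $x_0\in\cZ(a,\delta,t_1)$, let $t_2\le t_1$ be the first time at which $h=\delta$, and let $i\triangleq\lfloor Mt_2/\delta\rfloor$. Then, $h(x(s_i))\le\delta+M(t_2-s_i)\le2\delta$, so $x_0\in E_i$. Summing \eqref{eq:Ei} over $i$ yields \eqref{eq:escape}. The last statement holds because the bounded sets $\{x:0<h(x)\le2\delta\}$ decrease to the empty set.
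\end{proof}

No cross term $L_{\tilde f_i}h_j$ with $i\ne j$ appears in \eqref{eq:G1}, which is why compatibility is not needed. We can now state the main result.

\begin{theorem}\label{thm:main}
Consider \eqref{eq:dyn}, where $\cS_\rms$ is bounded, $u_\rmd$ is locally Lipschitz, and Assumption~\ref{as:backup} holds. Let $h_1,\ldots,h_\nu$ be backup BFs, let $\rho\ge1$, and let $\kappa>0$. Then, there exists a state feedback $u\colon\R^n\to\cU$ that equals \eqref{eq:k} on $\R^n\setminus\cC$ and for which the following hold:
\begin{parts}
\item Each point of $\cS_*\setminus\cC$ has a neighborhood in $\R^n$ on which $u$ is Lipschitz.
\item If $h(x)\ge\kappa$, then $u(x)=u_\rmp(x)$.
\item There exists a null set $\cZ$ such that, for all $x_0\in\cD\setminus\cZ$, the closed-loop solution is unique and remains in $\cD$ for all $t\ge0$. In particular, it never reaches $\cC$, and $t\mapsto u(x(t))$ is locally Lipschitz on $[0,\infty)$.
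\item For all $x_0\in\cS_*$, a closed-loop solution exists on $[0,\infty)$, and every closed-loop solution remains in $\cS_*\subseteq\cS_\rms$.
\item If the $h_j$ are given by \eqref{eq:dist} and \eqref{eq:hint}, then $\cD=\bigcup_j\intr\cS_{*_j}$ and $\cC\subseteq\bigcup_{i\ne j}(\bd\cS_{*_i}\cap\bd\cS_{*_j})$. If, in addition, zero is a regular value of $h_\rms$ and of each $h_{\rmb_j}$, then the conclusion of (c) holds for almost all $x_0\in\cS_*$.
\end{parts}
\end{theorem}

\begin{proof}
The values of $u$ on $\cC$ matter only for the existence statement in (d). We choose them at the end of the proof.

To prove (a), it suffices to consider $x\in\cS_*\setminus(\cC\cup\cD)$. This point belongs to exactly one of the closed sets $\cS_{*_j}$. Thus, on a small ball about $x$, we have $\iota=j$ and $h_i=0$ for all $i\ne j$. This ball does not meet $\cC$, and $\sigma=0$ off $\cD$. Hence, $u=(1-\sigma)u_{\rmb_j}+\sigma u_\rmp$ on the whole ball, which confirms (a).

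Part (b) follows from \eqref{eq:k}.

To prove (c), let $\cZ$ be the set of $x_0\in\cD$ for which the maximal solution of $\dot x=F(x)$ in $\cD$ exists only on a bounded interval $[0,t_*)$. Since $F$ is bounded on $\cD$, such a solution converges to a point of $\bd\cD$, so $h(x(t))\to0$ as $t\to t_*$. Therefore,
\[
\cZ\subseteq\bigcup_{i=1}^\infty\ \bigcap_{0<\delta<1/i}\cZ(1/i,\delta,i).
\]
Since $\rho\ge1$, Proposition~\ref{prop:escape} implies that each intersection is null. The remaining claims hold because $k$ is locally Lipschitz on the open set $\cD$.

Part (e) follows from (c) and Propositions~\ref{prop:dist} and~\ref{prop:int}.

To prove (d), we first show that every solution is safe. Let $x$ be a solution with $x_0\in\cS_*$, and let $d(t)\triangleq\dist(x(t),\cS_*)$. Consider $t>0$ at which $x$ satisfies the differential equation and $d$ is differentiable. If $d(t)=0$, then $\dot d(t)=0$. If $0<d(t)<1$, then let $j\triangleq\iota(x(t))$, and let $y\in\cS_{*_j}$ satisfy $\|x(t)-y\|=d(t)$. Since $\dot x(t)=\tilde f_j(x(t))$ and $\phi_j(y,\tau)\in\cS_*$ for $\tau\ge0$,
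\[
d(t+\tau)\le\|x(t+\tau)-\phi_j(y,\tau)\|\le(1+L\tau)d(t)+o(\tau)\quad\text{as }\tau\downarrow0.
\]
Thus, $\dot d\le Ld$ a.e.\ while $d<1$. Since $d(0)=0$, Gr\"onwall's inequality gives $d\equiv0$.

It remains to choose $u$ on $\cC$ so that solutions exist. Let $\cX$ be the set of Lipschitz functions $x\colon[0,\infty)\to\cS_*$ such that, for almost all $t$,
\begin{equation}\label{eq:incl}
\dot x(t)\in f(x(t))+g(x(t))\cU,\qquad\text{and}\qquad\dot x(t)=F(x(t))\ \text{ if }x(t)\notin\cC.
\end{equation}
Let $\cX_0(z)\triangleq\{x\in\cX:x(0)=z\}$. The set $\cX$ is closed under time shifts and concatenation.

Moreover, $\cX$ is compact under locally uniform convergence. Its elements are uniformly bounded and uniformly Lipschitz, so it suffices to check that limits satisfy \eqref{eq:incl}. The inclusion passes to the limit because its right-hand side is continuous with compact convex values \cite{aubin}. The equation passes to the limit because $\cC$ is closed and, by (a), $F$ is continuous near each point of $\cS_*\setminus\cC$.

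Next, we show that $\cX_0(z)$ is nonempty for all $z\in\cS_*$. If $z\in\cl\cD$, then (c) implies that $z$ is a limit of points of $\cD\setminus\cZ$. Their solutions belong to $\cX$, and a subsequence converges to an element of $\cX_0(z)$. If $z\in\cS_{*_j}\setminus\cl\cD$, then we follow $\phi_j(z,\cdot)$ until it first reaches $\cl\cD$, if it ever does, and continue with an element of $\cX$. The first arc satisfies \eqref{eq:incl} because it lies in $\cS_{*_j}\setminus\cD$, where $k=u_{\rmb_j}$ off $\cC$.

We now select one trajectory from each $\cX_0(z)$ by Krylov's method, as adapted to semiflows in \cite{cardona}. Let $J_1,J_2,\ldots$ enumerate the components of the maps $x\mapsto\int_0^\infty e^{-bt}x(t)\,\rmd t$, where $b$ ranges over the positive integers. These functionals are continuous on $\cX$. They separate its elements, by the substitution $v=e^{-t}$ and the Weierstrass approximation theorem. Let $\cX_i(z)$ be the set of maximizers of $J_i$ over $\cX_{i-1}(z)$, which is nonempty and compact.

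Write $x^\tau\triangleq x(\tau+\cdot)$. If $y(0)=x(\tau)$, then let $x\oplus_\tau y$ be the trajectory that follows $x$ until time $\tau$ and then follows $y$. We claim that, for all $z\in\cS_*$, $x\in\cX_i(z)$, and $\tau\ge0$,
\begin{equation}\label{eq:shift}
x^\tau\in\cX_i(x(\tau)),\qquad\text{and}\qquad x\oplus_\tau y\in\cX_i(z)\ \text{ for all }y\in\cX_i(x(\tau)).
\end{equation}
This holds for $i=0$. Assume that it holds for $i-1$, and let $x\in\cX_i(z)$ and $y\in\cX_{i-1}(x(\tau))$. Then, $x^\tau\in\cX_{i-1}(x(\tau))$, $x\oplus_\tau y\in\cX_{i-1}(z)$, and
\[
0\ge J_i(x\oplus_\tau y)-J_i(x)=e^{-b\tau}\big[J_i(y)-J_i(x^\tau)\big],
\]
where $b$ is the integer associated with $J_i$. Thus, $x^\tau$ is a maximizer. If $y$ is also a maximizer, then equality holds, so $x\oplus_\tau y\in\cX_i(z)$. This proves \eqref{eq:shift}.

The nested intersection $\bigcap_i\cX_i(z)$ is nonempty, and every $J_i$ is constant on it. Hence, it consists of one trajectory $\xi_z$. By \eqref{eq:shift}, $\xi_z(t+\cdot)=\xi_{\xi_z(t)}$ for all $t\ge0$. For $z\in\cC$, let $u(z)$ be the element $v\in\cU$ of least norm such that $f(z)+g(z)v$ is the right derivative of $\xi_z$ at zero. If there is no such $v$, then let $u(z)\triangleq k(z)$.

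Finally, let $x_0\in\cS_*$ and $x\triangleq\xi_{x_0}$, and consider $t$ at which \eqref{eq:incl} holds. If $x(t)\notin\cC$, then $x$ satisfies the closed-loop equation at $t$ because $u=k$ there. If $x(t)\in\cC$, then $\dot x(t)$ is the right derivative of $\xi_{x(t)}$ at zero, and it lies in $f(x(t))+g(x(t))\cU$. Thus, it equals $f(x(t))+g(x(t))u(x(t))$. Hence, $x$ is a closed-loop solution on $[0,\infty)$.
\end{proof}

Theorem~\ref{thm:main} achieves (O1) and (O2) on the same set $\cS_*$ as \cite[Theorem~2]{rh}, without a stored index. Part (b) addresses (O3), since any given compact subset of $\cD$ lies in $\{x:h(x)\ge\kappa\}$ for small $\kappa$. With \eqref{eq:dist} and \eqref{eq:hint}, no margin or Lipschitz constant enters \eqref{eq:k}. With \eqref{eq:hsamp}, and under the hypotheses of Proposition~\ref{prop:samp}, the control on $\cD$ uses the arrival time and $N+1$ samples of each backup trajectory. If $\nu=1$, then $\cC$ is empty and \eqref{eq:k} is a blend of the type in \cite{singletary}. The new case is $\nu\ge2$.

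\begin{remark}
The proof of (a)--(d) applies to any finite family of nonempty compact sets, each of which is forward invariant under its own locally Lipschitz admissible control. By the proof of Proposition~\ref{prop:dist}, the distance to the complement of each set serves as $h_j$.
\end{remark}

\begin{remark}
The values of $u$ on $\cC$ are not explicit, and the gain of $u$ can be unbounded near $\cC$. We claim no robustness to measurement error, and no minimum-intervention property where $0<h<\kappa$. As in \cite{rh}, the backup trajectories are assumed to be computed exactly.
\end{remark}

\section{Lipschitz Control Signal Using Memory}

This section gives an explicit control whose signal is Lipschitz for every $x_0\in\cS_*$. We first show that the exceptional sets in Theorem~\ref{thm:main} cannot be removed by a better state feedback. The argument is the usual connectedness obstruction \cite{sontag}.

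\begin{example}\label{ex:obstacle}
Let $\dot x_1=-x_1$ and $\dot x_2=-x_2+u$, with $\cU=[-1,1]$. Let $h_\rms(x)=(\|x\|^2-\frac14)(9-\|x\|^2)$, so that $\cS_\rms$ is the annulus $\frac12\le\|x\|\le3$. Let $u_{\rmb_1}=1$, $u_{\rmb_2}=-1$, and $h_{\rmb_j}(x)=\frac1{16}-\|x-p_j\|^2$, where $p_1=(0,1)$ and $p_2=(0,-1)$. Since $\phi_j(x,\tau)=p_j+e^{-\tau}(x-p_j)$, Assumption~\ref{as:backup} holds. Let $T=3$, and use \eqref{eq:dist} and \eqref{eq:hint}.

For $r\in[1,2]$, define the half circle $\cA_r\triangleq\{x:\|x\|=r,\ x_1\ge0\}$. If $x\in\cA_r$ and $x_2\ge0$, then the segment from $x$ to $p_1$ lies in $\{y:y_1+y_2\ge1,\ \|y\|\le2\}\subset\intr\cS_\rms$. Also, $\|\phi_1(x,3)-p_1\|\le3e^{-3}<\frac14$, so $x\in\cD_1$. By symmetry, $\cA_r\subset\cD$. \hfill$\triangle$
\end{example}

\begin{proposition}\label{prop:sharp}
In Example~\ref{ex:obstacle}, the following hold:
\begin{parts}
\item For every locally Lipschitz $u\colon\cD\to\cU$, the set of $x_0\in\cD$ whose solution reaches $\bd\cD$ in finite time has Hausdorff dimension at least $n-1=1$.
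\item For every continuous $u\colon\R^2\to\cU$, some solution with $x_0\in\cD$ leaves $\cS_\rms$.
\end{parts}
\end{proposition}

\begin{proof}
Consider a family of solutions on $[0,3]$ that depends continuously on $x_0\in\cA_r$. We claim that one of them satisfies $\|x(t)\|\le\frac14$ for some $t\in[0,3]$. The solutions from the endpoints $(0,\pm r)$ have $x_1\equiv0$. If either passes through the origin, then the claim holds. Otherwise, their values of $x_2(3)$ have opposite signs, so some solution in the family has $x_2(3)=0$. For that solution, $\|x(3)\|\le2e^{-3}<\frac14$.

To prove (a), note that if all solutions from $\cA_r$ remained in $\cD\subset\cS_\rms$ on $[0,3]$, then they would contradict the claim. Thus, the set in (a) meets every $\cA_r$. Its image under the Lipschitz map $x\mapsto\|x\|$ contains $[1,2]$, which confirms (a).

To prove (b), mollify $u$ to obtain smooth $u_i\colon\R^2\to\cU$ that converge to $u$ uniformly on the disc $\|x\|\le3$. This disc is forward invariant under all admissible inputs. By the claim, each $u_i$ has a solution from $\cA_1$ that reaches $\|x\|\le\frac14$ by time $3$. By the Arzel\`a--Ascoli theorem, a subsequence converges uniformly to a solution under $u$ with the same property.
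\end{proof}

Thus, the null set in Theorem~\ref{thm:main}(c) cannot in general be empty. Moreover, the continuity on $\R^n$ in \cite[Theorem~1]{rh} does not extend to two backup controls if $\cS_*$ is to be forward invariant.

Continuity in time can still be obtained for every initial condition, using the standard devices of hysteresis and bumpless transfer. Let $\delta\in(0,\kappa/2]$ and $\Delta\triangleq\delta/(2\nu M)$. Consider
\begin{equation}\label{eq:mem}
u=(1-\zeta)k(x)+\zeta u_{\rmb_q}(x),
\end{equation}
where $\zeta\in[0,1]$ and $q\in\{1,\ldots,\nu\}$ are updated by cycling through four modes:
\begin{enumerate}[label=(M\arabic*),leftmargin=1.5cm]
\item Hold $\zeta=0$ until $h(x)=\delta$. Then, set $q$ to the smallest index that maximizes $h_j(x)$.
\item Increase $\zeta$ to $1$ at the rate $1/\Delta$.
\item Hold $\zeta=1$ until $h(x)\ge\kappa$.
\item Decrease $\zeta$ to $0$ at the rate $1/\Delta$.
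\end{enumerate}
If $h(x_0)>\delta$, then the control starts in (M1). Otherwise, it starts in (M3) with $q=\iota(x_0)$.

\begin{theorem}\label{thm:mem}
Consider \eqref{eq:dyn} with the control \eqref{eq:mem}, under the hypotheses of Theorem~\ref{thm:main}. Then, the following hold:
\begin{parts}
\item For all $x_0\in\cS_*$, there is a unique solution on $[0,\infty)$, and it satisfies $x(t)\in\cS_*$ and $u(t)\in\cU$ for all $t\ge0$.
\item The signal $t\mapsto u(t)$ is Lipschitz on $[0,\infty)$, with a constant that does not depend on $x_0\in\cS_*$.
\item Fix $a,t_1>0$. The set of $x_0$ such that $h(x_0)\ge a$ and the control leaves (M1) by time $t_1$ has volume $o(\delta^{\rho-1})$ as $\delta\to0$.
\end{parts}
\end{theorem}

\begin{proof}
To prove (a), we examine each mode. In (M1), $h\ge\delta$. When (M2) begins, \eqref{eq:smax} implies $h_q\ge\delta/\nu$. Thus, throughout (M2),
\[
h\ge h_q\ge\delta/\nu-M\Delta=\delta/(2\nu),
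\]
and (B1) gives $x\in\cS_{*_q}$. Hence, (M3) always begins in $\cS_{*_q}$, and the state remains there because $u=u_{\rmb_q}$. In (M4), $h\ge\kappa-M\Delta\ge\kappa-\delta/2>\delta$. Therefore, $x\in\cS_*$ in every mode.

These bounds also show that $k$ is used only on the compact set $\{x:h(x)\ge\delta/(2\nu)\}\subset\cD$, where it is Lipschitz. Thus, the solution exists and is unique in each mode. Each full cycle lasts at least $2\Delta$, so the solution extends to $[0,\infty)$. Convexity of $\cU$ gives $u(t)\in\cU$.

To prove (b), note that $x$ and $\zeta$ are Lipschitz in $t$, with constants that do not depend on $x_0$. Hence, the same is true of $u$ within each mode. Since $\zeta$ is continuous and $q$ changes only when $\zeta=0$, the signal is continuous at each change of mode. This confirms (b).

To prove (c), note that for $\delta<a$, the set in question is $\cZ(a,\delta,t_1)$, and apply Proposition~\ref{prop:escape}.
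\end{proof}

Parts (a) and (b) are elementary and do not use (B2). They therefore hold for any nonnegative Lipschitz functions that satisfy (B1), including the positive parts of the tightened sampled BFs in \cite{rh}. Part (c) relies on Proposition~\ref{prop:escape}. It shows that, on a fixed time interval and for $h(x_0)\ge a$, the volume of initial conditions that use the memory can be made to decay faster than any prescribed power of $\delta$ by the choice of $\rho$.

\end{document}
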